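# Adaptive Annealing Matches the Tuned Rate on Every Convex Growth Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The best stepsize schedule for a stochastic convex problem depends on how the objective grows away from its minimizers, which is rarely known. Annealed schedules and adaptive methods reduce this dependence, but their guarantees lose a factor that grows with the uncertainty. We show that the loss can be made a universal constant.

Let $r(\Delta)$ be the diameter of the set of $\Delta$-optimal points, $G^2$ a second-moment bound on the stochastic gradients, and $\Delta_0$ any upper bound on the initial suboptimality. One algorithm, given neither $r$ nor $\epsilon$, finds an $\epsilon$-optimal point with
$$O\Big(\sum_{k\ge0:\;2^k\epsilon<\Delta_0}\max\Big\{1,\ \frac{G^2\,r(2^k\epsilon)^2}{(2^k\epsilon)^2}\Big\}\Big)$$
stochastic gradients, in any dimension and without a bounded domain. We prove a matching lower bound for every profile $r$, even against algorithms that know $r$. In particular, the rate $O(G^2/(\mu T))$ is attainable without knowing the strong convexity parameter $\mu$, with no logarithmic or iterated-logarithmic factor. For smooth objectives, the same method attains the optimal accelerated complexity without knowing $\mu$.

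## 1 Introduction

Stochastic gradient descent (SGD) is sensitive to its stepsize. Attia and Koren (2025) showed that annealing reduces this sensitivity. On a domain of diameter $D$, overestimating the stepsize by a factor $\rho$ inflates the rate $DG/\sqrt T$ by only $\rho^{1/(2p+1)}$ under degree-$p$ polynomial decay. A suitable degree reduces the factor to $\sqrt{\log\rho}$.

The rate $DG/\sqrt T$ is a weak benchmark for tuning, however. It requires a bounded domain, and a schedule fitted to the objective can do much better. Hölder growth permits faster polynomial rates, quadratic growth permits $1/T$, and sharp growth permits exponential convergence. Each calls for a different schedule.

This paper asks whether a single method can match, up to a constant, the best algorithm that is told the growth of the objective. Methods with a logarithmic overhead have long been known, and there is reason to suspect that some overhead is necessary. Carmon and Hinder (2024) proved that an unknown distance to the optimum carries an unbounded price. We show that an unknown growth profile does not.

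### 1.1 Summary of contributions

- We assign to each convex objective an explicit complexity $N(\epsilon)$, determined by the diameters of its sublevel sets. One algorithm reaches accuracy $\epsilon$ in $O(N(\epsilon))$ oracle calls on every objective (Theorem 1). Its only scale input is $\Delta_0$. Overestimating it by a factor $\rho$ adds a term to $N(\epsilon)$ that is logarithmic in $\rho$ and independent of $\epsilon$.

- This gives the minimax rates in expectation for bounded domains, strong convexity and every Hölder growth exponent above one, simultaneously and without logarithmic factors (Corollary 2).

- In the Lipschitz setting, $\Omega(N(\epsilon))$ calls are necessary for every profile. The largest term of $N(\epsilon)$ is necessary even for two small perturbations of the objective itself (Theorem 3).

- For $\beta$-smooth objectives with gradient variance $\sigma^2$ and unknown strong convexity $\mu$, we obtain the complexity $O\big(\sqrt{\beta/\mu}\,\log(2\Delta_0/\epsilon)+\sigma^2/(\mu\epsilon)\big)$ (Corollary 5).

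To our knowledge, these are the first stochastic first-order guarantees that adapt to unknown growth at constant cost.

### 1.2 Overview of approach and key ideas

At a point with suboptimality $\Delta$, SGD with stepsize about $\Delta/G^2$ halves the suboptimality in about $G^2r(\Delta)^2/\Delta^2$ steps. An adaptive method must find both the stepsize and the number of steps to spend on it.

Bisection over $K$ candidate stepsizes needs $\log K$ trials. Each trial costs as much as the run being tuned, because it must detect a slope that is barely above the noise. Our main idea is to **measure this weak slope once and then amplify it**. We estimate a descent direction and add a large multiple of it to the objective as a linear tilt. If a much better point exists far away, even a short run on the tilted objective makes visible progress. If a short run makes such progress, then either the stepsize is already small enough or a sublevel set is wide. A wide sublevel set shows that a tuned method could not afford many further halvings either. Both outcomes narrow the search, and the trial costs form a convergent series.

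To choose how long to stay at each stepsize, we try fast annealing first and record the decreases in objective value. Occasional slower runs audit the faster ones. A speed is abandoned when later progress shows that it left too much behind.

### 1.3 Additional related work

**Adaptation to growth.** Optimal rates with known growth parameters appear in Hazan and Kale (2014), Ramdas and Singh (2013) and Ghadimi and Lan (2013). Juditsky and Nesterov (2014), Xu et al. (2017) and Asi et al. (2021) adapt to unknown growth with logarithmic overhead. Yang and Lin (2018) bound the cost of restarts through the size of a level set. Zhu et al. (2016) introduced local minimax complexity for this problem and attained it in one dimension up to logarithmic factors. Theorem 3(ii) follows their approach. With exact gradients, Lan et al. (2023) adapt to unknown strong convexity without overhead.

**Parameter-free methods.** Carmon and Hinder (2022) tune SGD by bisection and lose double-logarithmic factors, including under strong convexity. Their method is the closest to ours. The lower bounds of Carmon and Hinder (2024) do not conflict with our results, because their benchmark knows the initial distance while ours knows only the profile and $\Delta_0$.

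**Stepsize schedules.** Kornowski and Shamir (2026) and Grimmer and Shen (2026) give tight worst-case analyses of predetermined schedules. Our schedule depends on the observed gradients. Its up-and-down rule borrows from noisy binary search (Feige et al., 1994; Karp and Kleinberg, 2007) and stochastic trust-region methods (Blanchet et al., 2019).

## 2 Preliminaries

### 2.1 Problem setup

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. Let $f:\mathcal X\to\mathbb R$ be convex, with a nonempty bounded set of minimizers, and fix a minimizer $x^\star$. Write $\mathrm{gap}(x)=f(x)-f(x^\star)$. Each oracle call uses fresh randomness and returns $g(x)$ with $\mathbb E\,g(x)\in\partial f(x)$. There are two settings.

1. **Convex and Lipschitz.** Here $\mathbb E\|g(x)\|^2\le G^2$, and we set $\Phi_m(R)=GR/\sqrt m$.
2. **Convex and smooth.** Here $f$ is $\beta$-smooth with $\beta>0$, the oracle has variance at most $\sigma^2$, and we set $\Phi_m(R)=\sigma R/\sqrt m+\beta R^2/m^2$.

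Up to a constant, $\Phi_m(R)$ is the accuracy obtainable with $m$ calls on a ball of radius $R$. For $t\ge1$,
$$t\,\Phi_m(R)\le\Phi_m(tR)\le t^2\Phi_m(R),\qquad \sqrt t\,\Phi_{tm}(R)\le\Phi_m(R)\le t^2\Phi_{tm}(R).\tag{1}$$

The algorithm receives a budget $T$, a point $x_1\in\mathcal X$, a positive bound $\Delta_0\ge\mathrm{gap}(x_1)$, and either $G$ or $(\beta,\sigma)$. It may project onto intersections of $\mathcal X$ with balls. The letters $c,C$ denote positive universal constants.

### 2.2 The complexity of an instance

The *growth profile* of $f$ is
$$r(\Delta)=\operatorname{diam}\{x\in\mathcal X:\mathrm{gap}(x)\le\Delta\}.$$
It is non-decreasing. Contracting toward $x^\star$ shows that $r(\Delta)/\Delta$ is non-increasing, so $r$ is continuous on $(0,\infty)$. Define
$$n(\Delta)=\inf\{m\ge1:\ \Phi_m(r(\Delta'))\le\Delta'\ \text{ for all }\Delta'\ge\Delta\},$$
$$N(\epsilon)=n(\epsilon)+\sum_{k\ge1:\;2^k\epsilon<\Delta_0}n(2^k\epsilon).$$
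In the Lipschitz setting, $n(\Delta)=\max\{1,G^2r(\Delta)^2/\Delta^2\}$.

The function $n$ is non-increasing, and (1) gives $n(\Delta/2)\le4n(\Delta)$. Hence $N(\epsilon/2)\le5N(\epsilon)$. Replacing $\Delta_0$ by $\rho\Delta_0$ adds at most $\lceil\log_2\rho\rceil\,n(\Delta_0)$ to $N(\epsilon)$. Finally, counting the terms with $2^k\epsilon<\Delta$ gives
$$\log_2(\Delta/\epsilon)\le N(\epsilon)/n(\Delta)\qquad\text{for }0<\Delta\le\Delta_0.\tag{2}$$

### 2.3 Two standard subroutines

Both lemmas hold in both settings and are proved in Appendix A. The first compares objective values using only gradients.

**Lemma 1.** Given $x,y\in\mathcal X$, $m\in\mathbb N$ and $\delta\in(0,1)$, one can compute $d^-,d^+$ with $O(m\log(2/\delta))$ calls so that, with probability at least $1-\delta$,
$$d^-\le f(x)-f(y)\le d^+,\qquad d^+-d^-\le10\Ph i_m(\ell)+3\sqrt{\omega\,\Phi_m(\ell)}.$$
Here $\ell=\|x-y\|$, and $\omega$ is the maximum minus the minimum of $f$ on the segment $[x,y]$.

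The second runs SGD on a ball and reports its progress. Fix $\gamma=10^{-4}$ throughout.

**Lemma 2.** Let $x\in\mathcal X$, $R>0$, $m\ge1$ and $\Phi=\Phi_m(R)$. Let $h=f+q$, where $q$ is a known convex function with a $(20\Phi/R^2)$-Lipschitz gradient and $\|\nabla q\|\le40\Phi/R$ on $B(x,R)$. Set
$$\psi=h(x)-\min_{\mathcal X\cap B(x,R)}h.$$
There is a procedure $\mathrm{Ball}(h,x,R,m,\delta)$ that makes $O(m\log^2(2/\delta))$ calls and returns $y\in\mathcal X\cap B(x,R)$ and $v\in\mathbb R$. With probability at least $1-\delta$,
$$\psi-\gamma(\psi+\Phi)\le v\le h(x)-h(y)\le\psi.\tag{3}$$
When $\delta=\gamma$, it also satisfies $\mathbb E[\psi-(h(x)-h(y))]\le\gamma\Phi$.

We call the outcome *high* if $v>\Phi/2$, and *low* otherwise. Under (3), $\psi\ge\Phi$ forces a high outcome.

## 3 Convex and Lipschitz setting

**Theorem 1.** There is an algorithm with inputs $(x_1,\Delta_0,G,T)$ that makes at most $T$ oracle calls and returns $\hat x\in\mathcal X$ with the following property. For every instance, every $\epsilon>0$ and every $\delta\in(0,1)$,
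$$T\ge C\,N(\epsilon)\ln^9(3/\delta)\quad\Longrightarrow\quad\Pr[\mathrm{gap}(\hat x)\le\epsilon]\ge1-\delta.$$

Neither $\epsilon$ nor $\delta$ is an input, so the bound can be integrated.

**Corollary 2.** Define $\Delta_\star$ in each case as below, and suppose that $\Delta_0\le\rho\Delta_\star$ with $\rho\ge2$. For all $T\ge(\log_2\rho)^2$, the algorithm satisfies the following.

1. If $\mathcal X$ has diameter $D$, then with $\Delta_\star=DG$,
$$\mathbb E\,\mathrm{gap}(\hat x)\le C\,DG/\sqrt T.$$
2. If $\mathrm{gap}(x)\ge\mu\|x-x^\star\|^\kappa$ on $\mathcal X$ for some $\kappa>1$, then with $\Delta_\star=(G^\kappa/\mu)^{1/(\kappa-1)}$,
$$\mathbb E\,\mathrm{gap}(\hat x)\le C_\kappa\,\Delta_\star T^{-\kappa/(2\kappa-2)}.$$
For $\kappa=2$ this is $O(G^2/(\mu T))$.

*Proof.* Put $\alpha=2$ in the first case and $\alpha=2-2/\kappa$ in the second. Since $\mathrm{gap}(x)\le G\|x-x^\star\|$, all gaps are at most $\Delta_\star$. Moreover, $n(\Delta)\le1+4(\Delta_\star/\Delta)^\alpha$. Thus $N(\epsilon)\le C_\alpha(\Delta_\star/\epsilon)^\alpha+\sqrt T$ for $\epsilon\le\Delta_\star$. Theorem 1 gives
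$$\Pr[\mathrm{gap}(\hat x)>\epsilon]\le3\exp\big(-c_\alpha(T(\epsilon/\Delta_\star)^\alpha)^{1/9}\big)+3\exp(-cT^{1/18}).$$
Integrate over $\epsilon\in(0,\Delta_\star]$. ∎

Under sharp growth ($\kappa=1$), we have $n(\Delta)\le4G^2/\mu^2$. The same algorithm then reaches accuracy $\Delta_0\,2^{-c\mu^2T/G^2}$ with probability $0.9$, once $T\ge CG^2/\mu^2$.

The next theorem, proved in Appendix C, shows that $N(\epsilon)$ is the correct complexity. Subscripts indicate the objective.

**Theorem 3.** Fix any instance $f$ of the Lipschitz setting.

(i) Let $\epsilon\le\Delta_0/40$. There is a finite family of one-dimensional instances $h$, with second moment $G^2$ and all gaps at most $\Delta_0$, such that $n_h(\Delta)\le84^2n_f(\Delta)$ for all $\Delta\ge\epsilon$. Any algorithm that is $\epsilon$-optimal with probability at least $1/2$ on every member needs a budget of at least $cN_f(\epsilon)$.

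(ii) Let $n_f(\epsilon)\ge1600$. There are two convex functions $h_\pm$ on $\mathcal X$, with oracles of second moment at most $3G^2$, such that $h_\pm-f$ is $\big(8G/\sqrt{n_f(\epsilon)}\big)$-Lipschitz and $r_{h_\pm}(\Delta)\le2r_f(\Delta)$ for $\Delta\ge\epsilon$. No algorithm with budget at most $n_f(\epsilon)/1600$ is $\epsilon$-optimal with probability above $0.6$ on both.

Suppose that $r(t\Delta)=O(t^a)\,r(\Delta)$ uniformly in $t\ge1$ and $\Delta$, for some $a<1$. Then $N(\epsilon)=O(n(\epsilon)+\log(2\Delta_0/\epsilon))$ for $\epsilon\le\Delta_0$. For such objectives, Theorem 1 matches the local bound (ii) up to a constant factor and an additive logarithm.

### 3.1 Proof of Theorem 1

The argument uses only (1), (2) and Lemmas 1 and 2. Fix an integer $J\ge0$ and put $M=4^J$. For $0\le j\le J$, let
$$m_j=M/4^j,\qquad\phi_j=\Phi_{m_j},\qquad L_j=2^j+4,\qquad\delta_j=10^{-4}\,4^{-j}.$$
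Larger indices correspond to faster annealing. By (1), $2\phi_j\le\phi_{j+1}\le16\phi_j$.

For the analysis only, fix $\epsilon$ with $N(\epsilon)\le M/4$. Call $j$ *adequate at $x$* if $\mathrm{gap}(x)>0$ and $n(\mathrm{gap}(x))\le m_j/4$. An inadequate index remains inadequate as the gap decreases.

**Lemma 3.** There is a procedure $\mathrm{Improve}(x,j)$ that makes $O(M2^{-j})$ calls and returns $x'\in\mathcal X$ and $\hat d$. With probability at least $1-\delta_j$, the following hold.

(a) The decrease $d=f(x)-f(x')$ satisfies $0\le d/2\le\hat d\le d$.

(b) If $\epsilon<\mathrm{gap}(x)\le\Delta_0$ and $j$ is adequate at $x$, then $\mathrm{gap}(x')\le\mathrm{gap}(x)/2$. In addition, either $\mathrm{gap}(x')\le2^{-L_j}\mathrm{gap}(x)$, or $j$ is not adequate at $x'$.

The algorithm keeps one current point $x$, which each call of Improve replaces by its output. An index $a$ is *retired* once there has been a call with index $a$ and report $\hat d$ such that the reports of all later calls sum to more than $2^{2-L_a}\hat d$.

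> **Algorithm 1.** Set $x=x_1$, $j=J$ and a clock $t=0$. While $t<50$ and $j\ge0$:
>
> 1. *Main call.* Run $\mathrm{Improve}(x,j)$ and advance $t$ by $2^{-j}$.
> 2. *Audit.* If $(t-2^{-j},t]$ contains a multiple of $2^{-i/2}$ for some $i\in\{0,\dots,J\}$, take the smallest such $i$. Run Improve with indices $J,J-1,\dots,i$, in this order.
> 3. If any index is retired, set $j$ to one less than the smallest retired index.
>
> Return $x$.

We show that Algorithm 1 makes $O(M)$ oracle calls and is $\epsilon$-optimal with probability at least $0.9$. Appendix B converts this into Theorem 1.

**Cost and failure probability.** The clock never exceeds $51$, so the main calls cost $O(M)$ in total. At most $51\cdot2^{i/2}$ audits end at index $i$, and each costs $O(M2^{-i})$. These costs also sum to $O(M)$.

Index $a$ is used at most $153\cdot2^a$ times. Hence all calls satisfy Lemma 3, except with probability $\sum_a153\cdot2^a\delta_a<0.04$. Assume that they do, so that the gap never increases. Suppose, for a contradiction, that the final gap exceeds $\epsilon$.

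**Retirement.** Consider a call with index $a$ that takes the gap from $\Gamma$ to $\Gamma'$. Call it *productive* if $\Gamma'\le2^{-2^a}\Gamma$. We use two facts.

*(R1) A retired index is inadequate.* The later reports sum to at most $\Gamma'$. If $\Gamma'\le2^{-L_a}\Gamma$, then $\hat d\ge\Gamma/4$, so this call never causes retirement. Otherwise, Lemma 3(b) shows that $a$ is inadequate at the output of the call.

*(R2) An unproductive call causes retirement once the gap falls to $\Gamma'/2$.* By then the later reports sum to at least $\Gamma'/4>2^{-2^a-2}\Gamma\ge2^{2-L_a}\hat d$.

Let $i(x)$ be the largest adequate index. It exists because $n(\epsilon)\le M/4$, and it is less than $J$ because $n\ge1$. It never increases. By (R1), every iteration starts with $j\ge i(x)$, so the loop ends with $t\ge50$.

**Epochs.** Let epoch $i$ consist of the iterations that start with $i(x)=i$. Define
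$$\ell_i=\#\{k\ge0:\ 2^k\epsilon<\Delta_0,\ n(2^k\epsilon)>m_i/16\}.$$
Index $i+1$ is inadequate throughout epoch $i$, so $\log_2(\mathrm{gap}(x)/\epsilon)\le\ell_i$ there. The bound $N(\epsilon)\le M/4$ and a geometric sum over $i$ give
$$\ell_i\le4^{i+1},\qquad\sum_i4^{-i}\ell_i=\frac1M\sum_im_i\ell_i\le\frac{64}{3M}N(\epsilon)\le\frac{16}3.\tag{4}$$

A productive main call with index $j\ge i$ advances the clock by $2^{-j}$ and lowers $\log_2\mathrm{gap}$ by at least $2^j$. Such calls therefore use at most $4^{-i}\ell_i$ clock time in epoch $i$.

To bound the unproductive main calls, cut epoch $i$ into segments. A segment ends after each iteration in which the clock reaches or passes a new multiple of $2^{-i/2}$. Each segment lasts at most $2\cdot2^{-i/2}$.

Every segment but the last ends with an audit that runs index $i$ while $i$ is adequate. That call halves the gap. By (R2), the indices of all earlier unproductive calls are then retired.

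Suppose the first segment is not the last. If $2i+3\le J$, its closing audit runs index $2i+3$ before index $i$. This call is unproductive, since $2^{2i+3}>\ell_i$. So in every case $j\le2i+2$ after the first segment.

Each later segment, other than the last, lowers $j$ if it contains an unproductive main call. Since $j\ge i$, this happens at most $i+2$ times. Thus at most $i+4$ segments contain unproductive main calls. By (4),
$$t\le\frac{16}3+\sum_{i\ge0}2(i+4)2^{-i/2}<49.2.$$
This contradicts $t\ge50$. ∎

### 3.2 Proof of Lemma 3

The key step is to estimate the current gap without knowing $f(x^\star)$. The cost below depends on $j=\log_4(M/m_j)$ and not on the number of candidate scales.

**Lemma 4.** There is a procedure $\mathrm{Gauge}(x,j)$ that makes $O(m_j(j+1)^4)$ calls and returns $B>0$. If $\epsilon<\mathrm{gap}(x)\le\Delta_0$ and $j$ is adequate at $x$, then $\mathrm{gap}(x)/2\le B\le4\,\mathrm{gap}(x)$ with probability at least $1-\delta_j/4$.

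We prove Lemma 4 in Section 3.3.

**The procedure.** Set $y=x$ and $\Delta=\mathrm{Gauge}(x,j)$. An *annealing step with parameter $\delta$* does the following.

1. Choose $R$ with $\phi_j(R)=25\Delta$.
2. Set $(y,v)\leftarrow\mathrm{Ball}(f,y,R,m_j,\delta)$.
3. Double $\Delta$ if $v>\Delta/2$, and halve it otherwise.

In the Lipschitz setting, this runs SGD with a stepsize of order $\Delta/G^2$.

Perform $3(L_j+7)$ steps with parameter $\gamma$. Then perform $k=3\lceil\log_2(68/\delta_j)\rceil$ steps with parameter $\delta_j/(4k)$. Finally, apply Lemma 1 to $(x,y)$ with $m=Cm_j$ and failure probability $\delta_j/4$. Return $(y,d^-)$ if $d^-\ge d^+/2$, and $(x,0)$ otherwise.

The total cost is $O(m_j(2^j+(j+1)^4))=O(M2^{-j})$. Part (a) follows from the acceptance rule alone.

**A potential function.** For part (b), write $\Gamma=\mathrm{gap}(x)$ and assume that Gauge succeeds. Define
$$\theta_j=\inf\{z>0:n(z)\le m_j/4\},\qquad\theta=\max\{\theta_j,\,2^{-L_j}\Gamma\}\le\Gamma,\qquad\tau=\theta/25.$$
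For a state $(y,\Delta)$, put
$$e=(\mathrm{gap}(y)-\tau)_+,\qquad V=\sqrt\Delta+8e/\sqrt\Delta.$$

If $\mathrm{gap}(y)>\tau$, then $\phi_j(\|y-x^\star\|)\le\phi_j(r(25\,\mathrm{gap}(y)))\le25\,\mathrm{gap}(y)$. By (1), moving a fraction $\min\{1,\Delta/\mathrm{gap}(y)\}$ of the way to $x^\star$ stays in the ball. So in this case
$$\psi\ge\min\{\mathrm{gap}(y),\Delta\}.\tag{5}$$

Use primes for the next state, and set
$$\zeta=\big(\min\{\psi,\Delta\}-f(y)+f(y')\big)_+/\Delta.$$
Under (3) we have $\zeta\le26\gamma$. A step with parameter $\gamma$ also has $\mathbb E\zeta\le25\gamma$.

We have $e'\le(e-\Delta)_++\zeta\Delta$. This follows from (5) when $e>0$, and from $\psi\ge0$ when $e=0$. Therefore
$$V'\le\tilde V+12\zeta V,\qquad\text{where }\tilde V=\sqrt{\Delta'}+8(e-\Delta)_+/\sqrt{\Delta'}.$$
It always holds that $\tilde V\le\sqrt2\,V$. Under (3), there are four cases.

- If $e\ge\Delta$, then $\psi\ge\Delta$, so $\Delta'=2\Delta$ and $\tilde V\le V/\sqrt2$.
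- If $\Delta/8\le e<\Delta$, then $V\ge2\sqrt\Delta$, so $\tilde V\le\sqrt{2\Delta}\le V/\sqrt2$.
- If $e<\Delta/8$ and $\Delta\ge8\tau$, then $v\le\mathrm{gap}(y)<\Delta/4$. So $\Delta'=\Delta/2$ and $\tilde V\le V/\sqrt2$.
- If $e<\Delta/8$ and $\Delta<8\tau$, then $\tilde V\le4\sqrt\tau$.

Since $1/\sqrt2+312\gamma<3/4$, the inequality
$$V'\le\tfrac34V+4\sqrt\tau\tag{6}$$
holds whenever (3) does. It also holds in conditional expectation for every step with parameter $\gamma$, where the coefficient of $V$ is at most $1/\sqrt2+\sqrt2\gamma+300\gamma$.

**Conclusion.** Initially $V\le14\sqrt\Gamma\le2^{L_j+7}\sqrt\tau$. As $(3/4)^3<1/2$, the first group of steps leaves $\mathbb EV\le17\sqrt\tau$. By Markov's inequality, $V\le68\sqrt\tau/\delta_j$ at that time, except with probability $\delta_j/4$. Except with a further probability $\delta_j/4$, the second group restores $V\le17\sqrt\tau$ by (6).

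Since $V^2\ge32e$, we obtain $\mathrm{gap}(y)\le11\tau\le\theta/2\le\Gamma/2$. Thus either $\mathrm{gap}(y)\le2^{-L_j}\Gamma$, or $\mathrm{gap}(y)<\theta_j$ and $j$ is inadequate at $y$.

It remains to check that $y$ is accepted. In Lemma 1 we have $\omega\le\Gamma$ and $\phi_j(\|x-y\|)\le\phi_j(r(\Gamma))\le\Gamma$. For large $C$, this gives $d^+-d^-\le\Gamma/4$. Since $d^+\ge\Gamma/2$, the acceptance rule is met. ∎

### 3.3 Proof of Lemma 4

Write $\Gamma=\mathrm{gap}(x)$, and define the progress visible at index $a$ by
$$A_a=\sup_{z\in\mathcal X}\{f(x)-f(z)-\phi_a(\|z-x\|)\}\le\Gamma.$$
For $a=J,J-1,\dots,j$, we compute $B_a>0$ satisfying
$$A_a\le B_a\le4\Gamma,\tag{7}$$
and we return $B_j$. This suffices, because adequacy gives $\phi_j(r(\Gamma))\le\Gamma/2$ and hence $A_j\ge\Gamma/2$. Assume for now that every call of Ball satisfies (3).

**Bisection.** Fix $a$. A test of a level $\Delta\in(0,\Delta_0]$ has *resolution* $W'\ge1$ if

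- a low outcome implies $A_a\le\Delta$, and
- a high outcome implies $\Delta\le2^{W'-1}\Gamma$.

Suppose that $A_a\le U\le\min\{\Delta_0,2^W\Gamma\}$ for an integer $W$. Bisect over the levels $U2^{-k}$, $0\le k\le W+1$, treating $k=0$ as low and $k=W+1$ as high. After $\lceil\log_2(W+1)\rceil$ tests, we have a low index $k$ followed by a high one. No monotonicity of the outcomes is needed. The new value $U'=U2^{-k}$ satisfies $A_a\le U'\le2^{W'}\Gamma$, including when $k=W$.

**The plain test has resolution 2.** Choose $R$ with $\phi_a(R)=\Delta$, and call Ball with $(f,x,R,m_a)$. A high outcome gives $\Gamma>\Delta/2$.

Suppose that $A_a>\Delta$, and let $z$ be a witness:
$$f(x)-f(z)>\Delta+\phi_a(\ell),\qquad\ell=\|z-x\|.\tag{8}$$
If $\ell\le R$, then $\psi>\Delta$. Otherwise, convexity and (1) give $\psi\ge R\phi_a(\ell)/\ell\ge\Delta$. In both cases the outcome is high.

Put $W_b=2^{40}4^b$. By (2), $\Delta_0\le2^{W_J}\Gamma$. One bisection from $U=\Delta_0$ with the plain test therefore gives $B_J$. For $a<J$, we first narrow the range with cheaper tests.

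**A direction to amplify.** Write $B=B_{a+1}$. Choose $R_0$ with $\phi_a(R_0)=B$, and put $s=B/R_0$. Let $p$ minimize
$$h_0(z)=f(z)+10B\|z-x\|^2/R_0^2$$
over $\mathcal X$, and set $w^\star=20(x-p)/R_0$. Optimality gives
$$f(z)\ge f(p)+s\langle w^\star,z-p\rangle\qquad\text{for all }z\in\mathcal X.\tag{9}$$

Let $u=\|p-x\|/R_0$. Taking $z=x$ in (9), and using $A_{a+1}\le B$ and (1), we get
$$20Bu^2\le f(x)-f(p)\le B+16B\max\{1,u^2\}.$$
Hence $u<1$, $\|w^\star\|\le20$ and $f(x)-f(p)\le17B$. Since $\langle w^\star,x-p\rangle\ge0$, (9) yields
$$f(x)-f(z)\le17B+s\langle w^\star,x-z\rangle\qquad\text{for all }z\in\mathcal X.\tag{10}$$

Call Ball once with $(h_0,x,R_0,m_a)$. Its output $y$ satisfies $h_0(y)-h_0(p)\le18\gamma B$. Strong convexity then gives $\|y-p\|^2\le1.8\gamma R_0^2$. The computable vector $w=20(x-y)/R_0$ therefore satisfies
$$\|w\|\le20,\qquad\|w-w^\star\|\le1/2.$$

**The tilted test with index $b\ge a$ has resolution $W_b$.** If $\Delta<40B$, report high. This is valid because $40B\le160\Gamma$. Otherwise set
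$$R=\frac{\Delta}{40s}\ge R_0,\qquad\Phi=\phi_b(R),\qquad h=f+\frac{2\Phi}R\langle w,\cdot\rangle,$$
and report the outcome of Ball with $(h,x,R,m_b)$. The cost is governed by $m_b$, which can be much smaller than $m_a$. By (1),
$$\Phi\ge\phi_a(R)\ge sR=\Delta/40.\tag{11}$$

*Low outcomes.* Suppose that $A_a>\Delta$, and take $z$ as in (8). By (10),
$$s\langle w^\star,x-z\rangle>\Delta/2+\phi_a(\ell).$$
The left side is at most $20s\ell$, so $\ell>R\ge R_0$. Hence $\phi_a(\ell)\ge s\ell$, which gives $\langle w^\star,x-z\rangle\ge\ell$ and $\langle w,x-z\rangle\ge\ell/2$.

Let $z'$ be the point of $[x,z]$ at distance $R$ from $x$. Then $f(z')\le f(x)$ and $\langle w,x-z'\rangle\ge R/2$. So $\psi\ge\Phi$ and the outcome is high. A low outcome therefore implies $A_a\le\Delta$.

*High outcomes.* If $\Gamma\ge\Phi/4$, then (11) gives $\Delta\le160\Gamma$. Otherwise, the returned point $y$ satisfies
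$$0\le\mathrm{gap}(y)<\Gamma-\frac\Phi2+\frac{40\Phi}R\|y-x\|<-\frac\Phi4+\frac{40\Phi}R\|y-x\|.$$
Thus $\|y-x\|>R/160$, and both $x$ and $y$ have gap at most $\Delta':=40\Phi$. So $r(\Delta')\ge R/160$.

For every $m\le2^{-40}m_b$, (1) now gives
$$\Phi_m(r(\Delta'))\ge2^{20}\Phi/160^2>\Delta'.$$
Since $\Delta'\ge\Delta$ by (11), we conclude that $n(\Delta)\ge2^{-40}m_b$. By (2),
$$\log_2(\Delta/\Gamma)\le\log_2(\Delta/\epsilon)\le2^{38}4^b\le W_b-1,$$
as required.

**Computing $B_a$.** Start from $U=\Delta_0$. For $b=J,J-1,\dots,a$, bisect with $W=W_{b+1}$ using the tilted test with index $b$. Then bisect with $W=W_a$ using the plain test. The result satisfies (7).

For each $a$, this makes $O(b+1)$ calls of Ball with parameter $m_b$, for every $b\ge a$. Over all $a$, there are $O((b+1)^2)$ such calls. Give each of them failure probability $c\,8^{-b}$. For small $c$, the total failure probability is at most $\delta_j/4$. The total cost is
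$$O\Big(\sum_{b\ge j}m_b(b+1)^4\Big)=O(m_j(j+1)^4).\qquad∎$$

## 4 Convex and smooth setting

Lemmas 1 and 2 and inequalities (1) and (2) hold in the smooth setting. The proof of Theorem 1 therefore applies unchanged, with accelerated SGD inside Ball.

**Theorem 4.** In the smooth setting, there is an algorithm with inputs $(x_1,\Delta_0,\beta,\sigma,T)$ that satisfies the guarantee of Theorem 1, with $N$ defined through $\Phi_m(R)=\sigma R/\sqrt m+\beta R^2/m^2$.

**Corollary 5.** Let $\epsilon\le\Delta_0$. This algorithm is $\epsilon$-optimal with probability at least $0.9$ in each of the following cases.

1. The domain has diameter $D$, and
$$T\ge C\Big(\sqrt{\frac{\beta D^2}\epsilon}+\frac{\sigma^2D^2}{\epsilon^2}+\log\frac{2\Delta_0}\epsilon\Big).$$
2. The objective satisfies $\mathrm{gap}(x)\ge\frac\mu2\|x-x^\star\|^2$ for some $0<\mu\le\beta$, and
$$T\ge C\Big(\sqrt{\frac\beta\mu}\,\log\frac{2\Delta_0}\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big).$$

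*Proof.* In the first case $r\le D$, so $n(\Delta)\le1+\sqrt{2\beta D^2/\Delta}+4\sigma^2D^2/\Delta^2$. In the second case $r(\Delta)^2\le8\Delta/\mu$, so $n(\Delta)\le4\sqrt{\beta/\mu}+32\sigma^2/(\mu\Delta)$. Sum over $\Delta=2^k\epsilon$. ∎

The second bound has the same order as the optimal bound of Ghadimi and Lan (2013), whose method takes $\mu$ as an input.

## 5 Conclusion and limitations

We determined the complexity of Lipschitz stochastic convex optimization for every growth profile, up to universal constants. Knowing the profile saves at most a constant factor.

The method needs a bound on $G$, or on $\beta$ and $\sigma$. Its constants are large, and it is not intended as a practical optimizer. The power of $\log(1/\delta)$ is not optimized. Our lower bound for general profiles covers only the Lipschitz setting.

The profile also measures diameters of sublevel sets, rather than distances to the set of minimizers. The two agree within a factor of two when the minimizer is unique. When the set of minimizers is large, a tilt can move the iterate along that set, and the tilted test loses its resolution. We leave open whether constant-cost adaptation is possible for the distance-based profile.

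## A Proofs of Section 2

### A.1 Proof of Lemma 1

In the Lipschitz setting, read $\sigma=G$. Let $z_t=y+t(x-y)$, $\varphi(t)=f(z_t)$ and $\varphi'(t)=\langle\mathbb E\,g(z_t),x-y\rangle$. Convexity gives
$$S^-:=\frac1m\sum_{k=0}^{m-1}\varphi'(k/m)\ \le\ f(x)-f(y)\ \le\ \frac1m\sum_{k=1}^{m}\varphi'(k/m)=:S^+.$$

One call per node estimates each sum without bias and with variance at most $\sigma^2\ell^2/m$. Take medians $\hat S^\pm$ of $O(\log(2/\delta))$ repetitions. By the inequalities of Chebyshev and Hoeffding, both have error at most $2\sigma\ell/\sqrt m$ with probability $1-\delta$.

Set $d^\pm=\hat S^\pm\pm2\sigma\ell/\sqrt m$. The interval contains $f(x)-f(y)$, and its length is at most $8\Phi_m(\ell)+H/m$, where $H=\varphi'(1)-\varphi'(0)$.

In the Lipschitz setting, $H/m\le2G\ell/m\le2\Phi_m(\ell)$. In the smooth setting, $\varphi'$ is monotone and $\beta\ell^2$-Lipschitz, so for $\ell>0$,
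$$2\omega\ge\int_0^1|\varphi'(t)|\,dt\ge\frac1{\beta\ell^2}\int_{\varphi'(0)}^{\varphi'(1)}|v|\,dv\ge\frac{H^2}{4\beta\ell^2}.$$
Hence $H/m\le\sqrt{8\omega\Phi_m(\ell)}$. In both settings the length is at most $10\Phi_m(\ell)+3\sqrt{\omega\Phi_m(\ell)}$. ∎

### A.2 Proof of Lemma 2

We use two standard guarantees for $k$ steps on a convex set of diameter at most $2R$ (see Lan, 2012).

- Averaged projected SGD has expected error $O(G'R/\sqrt k)$ under a second-moment bound $G'^2$.
- Accelerated SGD has expected error $O(\beta'R^2/k^2+\sigma R/\sqrt k)$ on a $\beta'$-smooth objective with variance $\sigma^2$.

For $h$ we may take $G'=41G$, or $\beta'=\beta+20\Phi/R^2$. In either setting, $k=Cm$ steps give expected error at most $\gamma\Phi/20$.

Perform $K=\lceil\log_2(2/\delta)\rceil$ independent runs, with outputs $y_1,\dots,y_K$. With probability at least $1-\delta/2$, some run has error at most $\gamma\Phi/10$. On the segment from $x$ to that output, $h$ varies by at most $\psi+\Phi$. So $f$ varies there by at most $\psi+41\Phi$.

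Apply Lemma 1 to each pair $(x,y_i)$, with $\lceil Cm\rceil$ nodes and failure probability $\delta/(2K)$. Set $v_i=d_i^-+q(x)-q(y_i)$, and return the pair $(y_i,v_i)$ with the largest $v_i$.

When all intervals are valid, $v_i\le h(x)-h(y_i)$ for every $i$. For large $C$, the interval of the good run has length at most $\gamma(\psi+\Phi)/2$. This proves (3).

If $\delta=\gamma$, then $K\le20$. The error of the selected run is at most the sum of all $K$ errors, whose expectation is at most $\gamma\Phi$. ∎

## B From constant probability to Theorem 1

We combine confidence intervals at all levels, an idea used for mean estimation by Devroye et al. (2016).

**The procedure.** For each $i\ge1$ with $T_i=\lfloor T/(4i^2)\rfloor\ge1$, run Algorithm 1 independently. Use the largest $M$ whose cost fits in $T_i$, and let $y_i$ be the output. If no $M$ fits, set $y_i=x_1$.

Start with the incumbent $x_1$, and compare it with each $y_i$ in decreasing order of $i$. In comparison $i$, apply Lemma 1 for every $k\ge1$ with $m=\lfloor cT_i/k^3\rfloor\ge1$, using failure probability $e^{-k}$. The largest $k$ whose interval excludes zero decides which point is kept. If there is no such $k$, keep the incumbent.

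For small $c$, comparison $i$ costs at most $T_i$ calls. The total is at most $2\sum_iT_i\le T$.

**Analysis.** Let $K=\lceil2\ln(3/\delta)\rceil$, and suppose that $T\ge CK^9N(\epsilon)$. Except with probability $10^{-K}+2Ke^{-K}\le\delta$, both of the following hold:

- some $y_i$ with $i\le K$ is $\epsilon$-optimal;
- all intervals with $i\le K$ and $k\ge K$ satisfy Lemma 1.

Suppose that a comparison $i\le K$ keeps a point with gap $\Gamma'\ge\epsilon$ and discards one with gap $\Gamma<\Gamma'$. Then its interval with $k=K$ contains zero, so $\Gamma'-\Gamma$ is at most the length of that interval.

This interval uses $m\ge c'T/K^5$ nodes. Also $\omega\le\Gamma'$ and $\ell\le r(\Gamma')$, so (1) gives $\Phi_m(\ell)\le\Gamma'\sqrt{n(\epsilon)/m}$. Thus
$$\Gamma'-\Gamma\le13\,\Gamma'\,(n(\epsilon)/m)^{1/4}\le\Gamma'/(2K).$$
The final gap is therefore at most $(1-\frac1{2K})^{-K}\epsilon\le2\epsilon$. Apply this with $\epsilon/2$ in place of $\epsilon$, and use $N(\epsilon/2)\le5N(\epsilon)$. ∎

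## C Proof of Theorem 3

### C.1 Part (i)

Foster et al. (2019) and Carmon and Hinder (2024) derive lower bounds from noisy binary search. We need a version in which the signal varies with the scale and the costs of the scales add.

Rescale so that $G=1$. Put $\bar r(\Delta)=\max\{\Delta,r_f(\Delta)\}$, so that $n_f(\Delta)=(\bar r(\Delta)/\Delta)^2$. By continuity, choose $\epsilon=a_0<a_1<\cdots$ with $\bar r(a_k)=10^k\bar r(\epsilon)$. Let $K$ be the last index with $a_K\le\Delta_0/40$.

On $[a_k,a_{k+1})$ we have $\bar r\le10\,\bar r(a_k)$, and on $[a_K,\Delta_0)$ we have $\bar r\le400\,\bar r(a_K)$. Summing a geometric series over each range gives
$$N_f(\epsilon)\le C\sum_{k=0}^Kn_f(a_k).\tag{12}$$

**The instances.** Let the domain $I_K$ be an interval of length $80\,\bar r(a_K)$. For $k=K,\dots,0$, partition $I_k$ into ten equal intervals and choose $I_{k-1}$ uniformly among them. Let $z$ be the midpoint of $I_{-1}$.

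Put $s_k=a_k/(2\bar r(a_k))\le1/2$, which is non-decreasing in $k$. Define $h$ by $h(z)=0$ and
$$h'(x)=\begin{cases}s_0\operatorname{sign}(x-z),&x\in I_0,\\ s_k\operatorname{sign}(x-z),&x\in I_k\setminus I_{k-1},\ k\ge1.\end{cases}$$
The oracle returns $\pm1$ with mean $h'(x)$.

The function $h$ is convex and is bounded by $s_K|I_K|=40a_K\le\Delta_0$. Its $\epsilon$-optimal points lie within $2\bar r(\epsilon)$ of $z$, hence in $I_{-1}$. For $a_k\le\Delta<a_{k+1}$ with $k<K$,
$$r_h(\Delta)\le|I_k|+2\Delta/s_{k+1}\le84\,\bar r(\Delta).$$
For $\Delta\ge a_K$, we have $r_h(\Delta)\le|I_K|\le80\,\bar r(\Delta)$. So the family has the stated properties.

**The cost of one scale.** Fix $k$ and condition on $I_k$. The law of the answers outside $I_k$ is then determined. Let $M_k=\lfloor1/(50s_k^2)\rfloor+1$. Stop the algorithm just before it receives its $M_k$-th answer inside $I_k$, or when it terminates.

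Compare this with a null experiment in which the answers inside $I_k$ are fair signs. For each fixed instance, every such answer contributes at most $s_k^2$ to the KL divergence. By Pinsker's inequality, the stopped transcripts are within total variation $0.1$.

Let $E$ be the event that one of the following occurs:

- the algorithm terminates with fewer than $M_k$ queries in $I_k$ and outputs a point of $I_{k-1}$;
- it makes $M_k$ queries in $I_k$, and at least half of these first $M_k$ lie in $I_{k-1}$.

Given the stopped transcript, at most two choices of $I_{k-1}$ make $E$ occur. In the null experiment, $I_{k-1}$ is independent of the transcript. So $E$ has probability at most $0.2$ there, and at most $0.3$ in the real experiment.

If the algorithm succeeds and $E$ fails, it makes at least $M_k/2$ queries in $I_k\setminus I_{k-1}$. This has probability at least $0.2$. The expected number of queries in that set is therefore at least $M_k/10\ge n_f(a_k)/125$.

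The sets $I_k\setminus I_{k-1}$ are disjoint. Summing over $k$ and using (12) proves the claim. ∎

### C.2 Part (ii)

Write $r=r_f(\epsilon)$. Choose $\epsilon$-optimal points $z_\pm$ at distance $r$, and put $u=(z_+-z_-)/r$. Define
$$h_\pm(x)=f(x)+\frac{8\epsilon}r\,|\langle u,x-z_\pm\rangle|.$$
Then $\min h_\pm\le f(x^\star)+\epsilon$. For $\Delta\ge\epsilon$, this gives $r_{h_\pm}(\Delta)\le r_f(2\Delta)\le2r_f(\Delta)$. Also, $h_++h_-\ge2f(x^\star)+8\epsilon$ everywhere, so no point is $\epsilon$-optimal for both.

The oracle for $h_\pm$ returns the sum of $\mathbb E\,g(x)$, a subgradient of the added term, and $GZu$ with $Z$ standard normal. Since $8\epsilon/r\le G/5$, its second moment is at most $3G^2$.

The two means differ by a multiple of $u$ of norm at most $16\epsilon/r$. Each query therefore contributes at most $128/n_f(\epsilon)$ to the KL divergence. After $n_f(\epsilon)/1600$ queries, the total variation distance is at most $0.2$. The two success probabilities thus sum to at most $1.2$. ∎
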